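# How wide must the border be? Thresholds for the Fourier simulation of determinantal point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary determinantal point process (DPP) is commonly simulated on a cube of side $L$ by simulating a Fourier approximation on a torus of side $L+h$ and discarding the border. We study how large $h$ must be for the total variation error to vanish as $L\to\infty$.

Let $d\ge2$ and let the intensity be below its maximal value. For the Whittle–Matérn model with scale $\alpha$, the error falls from one to zero at $h=\frac14\alpha(d-1)\log L$. For the Cauchy model with shape $\nu$, it vanishes if and only if $h/L^{(d-1)/(3d+8\nu-1)}\to\infty$. We also find the critical order for the Gaussian model, and the critical exponent for the power exponential spectral model when its shape is not an even integer. For the most repulsive DPP, whose spectral density is the indicator of a ball, no border of width $O(L)$ suffices in any dimension.

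The main tool is a screening theorem for a class of models containing the Whittle–Matérn and Cauchy families below maximal intensity. It bounds the interaction between two points uniformly in the positions of all other points.

## 1 Introduction

### 1.1 Background and aim

Lavancier, Møller and Rubak (2012), henceforth LMR, simulate a stationary DPP on a cube $S$ of side $L$ by replacing its kernel with a Fourier series on a torus of side $L+h$. Their *periodic method* takes $h=0$. Their *border method* takes $h=L$ and generates about $2^d$ times as many points. The methods are supported by simulation studies and by a bound on the kernel error for the Whittle–Matérn model (LMR, Section 4.2 and Appendix K).

We study the total variation distance $\Delta(L,h)$ between the simulated and the true pattern on $S$. This distance bounds, for instance, the error in the level of a Monte Carlo test of a given model, whatever statistic is used. Our aims are:

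1. to find how far the border can be narrowed for the parametric models of LMR, with lower bounds to match;
2. to show that the border method fails for their most repulsive DPP;
3. to bound the influence of a distant point on the Papangelou conditional intensity, which bears on their question about Markov properties of DPPs.

In the plane the results are as follows. The first four rows assume that the intensity is strictly below its maximal value.

| Model | Critical width $h$ | Precision |
|---|---|---|
| Whittle–Matérn | $\frac14\alpha\log L$ | leading constant |
| Cauchy | $L^{1/(5+8\nu)}$ | exact order |
| Power exponential, $\nu\notin2\mathbb N$ | $L^{1/(5+4\nu)}$ | exact order if $\nu\le1$, exponent otherwise |
| Gaussian | $\sqrt{\log L}$ | exact order |
| Most repulsive | $h/L\to\infty$ is necessary | $h/L^2\to\infty$ is sufficient |

In the first four cases the factor $2^d$ can therefore be replaced by $1+o(1)$.

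The thresholds have a simple explanation. If $C_0$ is the kernel, points near opposite faces of $S$ acquire a spurious pair correlation of size $C_0(h)^2$. This happens at about $L^{d-1}$ places, so it can be detected when $L^{d-1}C_0(h)^4$ is large, up to powers of $h$. The main work is to show that, for the Whittle–Matérn and Cauchy models, no statistic of higher order does better.

### 1.2 Earlier work

Lavancier and Rubak (2023) review and accelerate the simulation algorithms, and Poinas and Lavancier (2023) study related likelihood approximations. For Gaussian random fields, the size of the torus is studied by Bachmayr et al. (2020). For $d=1$, the periodic version of the most repulsive DPP is the circular unitary ensemble, and Meckes and Meckes (2016) compare such ensembles of different sizes. We know of no earlier total variation thresholds for the method of LMR when $d\ge2$.

Two general tools give upper bounds. The monotone coupling of Goldman (2010) and Lyons (2014) gives bounds that are linear in the kernel error. Schuhmacher and Stucki (2014) compare Gibbs processes through the $L^1$ distance of their conditional intensities. Both add local errors in absolute value, whereas the sharp thresholds require adding their squares.

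Georgii and Yoo (2005) describe the conditional intensity of a DPP. It is a kriging variance, so our Theorem 3.1 is a form of the screening effect studied by Stein (2002) and Schäfer, Sullivan and Owhadi (2021). Here no regularity of the point configuration is required.

### 1.3 Outline

Section 2 fixes notation and assumptions. Section 3 states the screening theorem and a mixing inequality. Section 4 gives the results on the border, and Section 5 lists what remains open. The proofs are in Appendices A–F.

## 2 Periodic approximations and conditional intensities

### 2.1 Definition

Let $\varphi:\mathbb R^d\to[0,1]$ be even and integrable, and put $C_0(x)=\int\varphi(\xi)e^{2\pi\mathrm i\xi\cdot x}\,d\xi$. Let $X$ be the DPP with kernel $C_0(x-y)$ and intensity $\rho=C_0(0)$.

Let $S=[-L/2,L/2]^d$ and $M=L+h$, with $L\ge1$ and $h\ge0$. After rescaling, the approximation of LMR is the DPP $X^M$ on $\mathbb R^d/M\mathbb Z^d$ with kernel $C_M(x-y)$, where
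$$C_M(z)=M^{-d}\sum_{k\in\mathbb Z^d}\varphi(k/M)e^{2\pi\mathrm ik\cdot z/M}.$$
We define
$$\Delta(L,h)=d_{\rm TV}(X\cap S,\ X^M\cap S)\in[0,1].$$
The model is fixed and $L\to\infty$. The letter $c$ denotes positive constants that may change from line to line. They never depend on $L$, $h$, the window or the configuration.

### 2.2 Assumptions and examples

We use the following conditions.

- **(H1)** $\varphi$ is continuous and positive, $\sup\varphi<1$, and $\varphi(\xi)\le c(1+|\xi|)^{-d-\epsilon}$ for some $\epsilon>0$.
- **(H2)** $\varphi$ is smooth off the origin, and each partial derivative of $\log\varphi$ of positive order is bounded on $\{|\xi|\ge1\}$.
- **(H3)** $|C_0(x)|\le c(1+|x|)^{-\beta}$, where $\beta>d$.

Under (H1) and (H3), Poisson summation gives
$$C_M(z)=\sum_{n\in\mathbb Z^d}C_0(z+Mn).\tag{2.1}$$

For the four families of LMR, (H1) means $\rho<\rho_{\max}$. We check the other conditions.

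*Whittle–Matérn.* Here $C_0(x)\propto|x/\alpha|^\nu K_\nu(|x/\alpha|)$ and $\varphi(\xi)\propto(1+|2\pi\alpha\xi|^2)^{-\nu-d/2}$. Thus (H2) holds, and (H3) holds for every $\beta$.

*Cauchy.* Here $C_0(x)=\rho(1+|x/\alpha|^2)^{-\nu-d/2}$, so $\beta=d+2\nu$. Also $\varphi(\xi)\propto y(|2\pi\alpha\xi|)$ with $y(s)=s^\nu K_\nu(s)$. Each derivative of $y$ is a finite combination of terms $s^aK_\mu(s)$ with $a\le\nu$, and $K_\mu(s)\sim\sqrt{\pi/(2s)}\,e^{-s}$. Hence (H2) holds.

*Power exponential.* Here $\varphi(\xi)\propto\exp(-|\alpha\xi|^\nu)$, and (H2) holds if $\nu\le1$. For $\nu\notin2\mathbb N$ we take $\beta=d+\nu$. Then $|x|^\beta C_0(x)$ has a non-zero limit at infinity. Indeed, expand $\varphi$ at the origin in powers of $|\xi|^\nu$. Off the origin, the Fourier transform of $|\xi|^s$ is a multiple of $|x|^{-d-s}$, which is non-zero unless $s$ is an even integer. For even $\nu$, (H3) holds for every $\beta$.

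*Gaussian.* Here $C_0(x)=\rho\exp(-|x/\alpha|^2)$. Condition (H3) holds for every $\beta$, but (H2) fails.

### 2.3 Densities

Assume (H1). Let $G$ be $\mathbb R^d$ or a torus of side at least one, with the corresponding kernel $C$. Write $|x-y|_G$ for the distance in $G$. For compact $W\subset G$ and all $x,y\in G$, set
$$\tilde C_W=\sum_{j\ge1}C_W^j,\qquad C_W^1=C,\qquad C_W^{j+1}(x,y)=\int_WC_W^j(x,z)C(z,y)\,dz.$$
The DPP restricted to $W$ has density proportional to $\det[\tilde C_W](\omega)$ with respect to the unit rate Poisson process (LMR, Section 2.5 and Appendix G). Since $\varphi>0$, the kernel $\tilde C_W$ is strictly positive definite.

For a finite set $\omega\subset G$, define the Schur complement
$$k_W^\omega(x,y)=\tilde C_W(x,y)-\tilde C_W(x,\omega)\tilde C_W(\omega,\omega)^{-1}\tilde C_W(\omega,y).$$
The Papangelou conditional intensity is $\lambda_W(x;\omega)=k_W^\omega(x,x)$. For $x,y\notin\omega$, let
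$$R_W^\omega(x,y)=\frac{k_W^\omega(x,y)}{\sqrt{\lambda_W(x;\omega)\lambda_W(y;\omega)}}.$$
This partial correlation measures the interaction between $x$ and $y$, because
$$\lambda_W(x;\omega\cup y)=\lambda_W(x;\omega)\bigl(1-R_W^\omega(x,y)^2\bigr).\tag{2.2}$$

## 3 Screening

The following theorem is proved in Appendix A.

**Theorem 3.1.** *Assume (H1)–(H3). For all $G$, all compact $W\subset G$, all finite $\omega\subset G$ and all $x,y\notin\omega$,*
$$\lambda_W(x;\omega)\le c,\qquad|R_W^\omega(x,y)|\le c\,(1+|x-y|_G)^{-\beta}.$$

The configuration may contain arbitrarily tight clusters, so the matrix $\tilde C_W(\omega,\omega)$ may be arbitrarily ill-conditioned.

For the Cauchy model on $\mathbb R^d$, with pair correlation function $g$, the theorem says that
$$0\le1-\frac{\lambda_W(x;\omega\cup y)}{\lambda_W(x;\omega)}\le c\,\bigl(1-g(x,y)\bigr).$$
This order is attained at $\omega=\emptyset$, since $\tilde C_W\ge C>0$.

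A first consequence is proved in Appendix B.

**Corollary 3.2.** *Assume (H1)–(H3), and let $A,B\subset\mathbb R^d$ be disjoint and compact. The total variation distance between the law of $(X\cap A,X\cap B)$ and the product of its marginals is at most*
$$c\left(\int_A\int_B(1+|x-y|)^{-4\beta}\,dx\,dy\right)^{1/2}.$$

This distance is the $\beta$-mixing coefficient of the two patterns. For more general kernels, Poinas (2019) bounds it with a constant depending on both volumes, and Poinas, Delyon and Lavancier (2019) bound the smaller $\alpha$-mixing coefficient by $\int_A\int_B|C|^2$. Remark D.1 shows that the fourth power cannot be improved.

## 4 The width of the border

### 4.1 General bounds

The next two propositions are proved in Appendices C and D.

**Proposition 4.1.** *Assume (H1)–(H3) and $h>0$. Let $\bar R$ be a Borel function such that, on the torus of side $M$, $|R_S^\omega|\le\bar R$ for all finite $\omega\subset S$. Then*
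$$\Delta(L,h)^2\le c\iint_{x,y\in S,\ |x-y|\ge L/4}\bar R(x,y)^4\,dx\,dy+cL^{d-2\beta}.\tag{4.1}$$
*In particular,*
$$\Delta(L,h)^2\le cL^{d-1}(1+h)^{d+1-4\beta}+cL^{d-2\beta}.\tag{4.2}$$

**Proposition 4.2.** *Assume (H1) and (H3). For $1\le r\le L/8$, put*
$$\kappa=\min\{|C_0(x)|:h+2r\le|x|\le h+(d+3)r\},\qquad J=L^{d-1}r^{d+1}\kappa^4.$$
*If $\kappa L^\beta$ exceeds a constant depending only on the model and $\beta$, then $\Delta(L,h)\ge J/(J+c)$.*

### 4.2 Parametric models

Our main result is proved in Appendix E.

**Theorem 4.3.** *Let $d\ge2$, $\sup\varphi<1$ and $0<\delta<1$. Let $h=h(L)$ and $L\to\infty$.*

*(a) For the Whittle–Matérn model, put $h_*=\frac14\alpha(d-1)\log L$. Then $\Delta\to0$ if $h\ge(1+\delta)h_*$, and $\Delta\to1$ if $h\le(1-\delta)h_*$.*

*(b) Consider the Cauchy model, with $\beta=d+2\nu$, or the power exponential model with $\nu\le1$ and $\beta=d+\nu$. Put*
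$$h_*=L^{(d-1)/(4\beta-d-1)}.$$
*Then $\Delta\to0$ if and only if $h/h_*\to\infty$. Moreover, $\Delta\to1$ if $h/h_*\to0$.*

*(c) Consider the power exponential model with $\nu>1$. If $\nu\notin2\mathbb N$, define $h_*$ as in (b). Then $\Delta\to0$ if $h\ge L^\delta h_*$, and $\Delta\to1$ if $h/h_*\to0$. If $\nu\in2\mathbb N$, then $\Delta\to0$ if $h\ge L^\delta$.*

*(d) For the Gaussian model, $\Delta\to0$ if $h^2\ge(1+\delta)\alpha^2d\log L$, and $\Delta\to1$ if $h^2\le\frac14(1-\delta)\alpha^2(d-1)\log L$.*

### 4.3 The most repulsive DPP

The exponent in (c) tends to zero as $\nu\to\infty$. At maximal intensity, the power exponential model converges in this limit to the most repulsive DPP of LMR. The following theorem, proved in Appendix F, shows that this limiting model behaves very differently.

**Theorem 4.4.** *Let $d\ge1$, and let $\varphi$ be the indicator of the closed centred ball of volume $\rho$.*

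*(a) If $h=O(L)$ along a sequence $L\to\infty$, then $\liminf\Delta(L,h)>0$ along that sequence.*

*(b) If $d=2$ and $h/L$ is fixed, then $\limsup_{L\to\infty}\Delta(L,h)=1$.*

*(c) If $h\ge L$, then $\Delta(L,h)\le cL^d/h$.*

For $d=1$, therefore, the error vanishes if and only if $h/L\to\infty$. The reason for (a) is that smooth linear statistics of this process have variance of order only $L^{d-1}$. Periodization changes that variance by a fixed proportion.

## 5 Concluding remarks

For the four parametric families below maximal intensity and $d\ge2$, the border of LMR is asymptotically much wider than necessary. For their most repulsive DPP it is too narrow.

We have not determined the leading constant for the Gaussian model, or the critical width between $L$ and $L^d$ for the most repulsive DPP when $d\ge2$. The four families at $\rho=\rho_{\max}$ are not covered, because the constants in Theorem 3.1 depend on $1-\sup\varphi$.

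## Appendices

## A Proof of Theorem 3.1

We follow the idea of Combes and Thomas (1973) and deduce spatial decay from smoothness under modulation. We apply it to the projection onto the span of the feature vectors of $\omega$, which avoids inverting their Gram matrix.

Partition $G$ into congruent cubes of side in $[1,2]$, indexed by their centres $i$. Let $1_i$ be multiplication by the indicator of cube $i$, and put $w(x)=(1+|x|_G)^{-\beta}$. For an operator $T$ on $L^2(G)$, define
$$\|T\|_\beta=\sup_{i,j}\|1_iT1_j\|/w(i-j).$$
Since $\beta>d$,
$$\sum_jw(x-j)w(j-y)\le c\,w(x-y).\tag{A.1}$$
Hence $\|TT'\|_\beta\le c\|T\|_\beta\|T'\|_\beta$. Also $\|T\|\le c\|T\|_\beta$ by Schur's test.

The first lemma is a version of the theorem of Jaffard (1990). The argument is that of Sun (2005) and Gröchenig and Klotz (2014). We include it because we need uniformity in $G$.

**Lemma A.1.** *If $aI\le T\le a^{-1}I$ with $0<a<1$, then*
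$$\|T^{-1}\|_\beta\le\exp\bigl(c\log^p(2+\|T\|_\beta)\bigr),$$
*where $c$ and $p$ depend only on $a$, $\beta$ and $d$.*

*Proof.* Let $\theta=d/\beta<1$. For any operator $Y$,
$$\sum_j\|1_iY1_j\|\le\sum_j\min\{\|Y\|,\|Y\|_\beta w(i-j)\}\le c\|Y\|^{1-\theta}\|Y\|_\beta^\theta,$$
and likewise for columns. For each $j$, one of $w(i-j)$ and $w(j-l)$ is at most $2^\beta w(i-l)$. Therefore
$$\|Y^2\|_\beta\le c\|Y\|^{1-\theta}\|Y\|_\beta^{1+\theta}.$$

Take $Y=I-aT$, so that $\|Y\|\le q=1-a^2$. Iteration gives
$$\|Y^{2^k}\|_\beta\le q^{2^k}\exp\bigl(\ell(1+\theta)^k\bigr),\qquad\ell=c\log(2+\|T\|_\beta).$$
Since $1+\theta<2$, this is at most $q^{2^{k-1}}$ once $k\ge c\log(2+\ell)$. Now use $T^{-1}=a\prod_{k\ge0}(I+Y^{2^k})$. ∎

Let $\hat G$ be $\mathbb R^d$, or $\mathbb Z^d/M$ for a torus of side $M$. For $t\in\hat G$, let $U_t$ be multiplication by $z\mapsto e^{2\pi\mathrm it\cdot z}$.

Fix $N=\lceil\beta\rceil$ and a number $\Lambda\ge2$, on which the constants in this appendix will not depend. Call a vector- or operator-valued function of $t\in\mathbb R^d$ *tame* if it is $C^N$ for $|t|\le1/(c\Lambda)$ and its derivatives of order $0\le j\le N$ have norm at most $c\Lambda^j$ there. Sums and products of tame functions are tame. So is the inverse of a tame function, if that inverse is bounded by $c$.

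**Lemma A.2.** *(i) If $T(t)$ is tame and $T(t)=U_tT(0)U_t^*$ for $t\in\hat G$, then $\|T(0)\|_\beta\le c\Lambda^N$.*

*(ii) If $r(t)\in L^2(G)$ is tame and $r(t)=e^{-2\pi\mathrm it\cdot x}U_tr(0)$ for $t\in\hat G$, then $\|1_ir(0)\|\le c\Lambda^Nw(i-x)$.*

*Proof.* In (i), only blocks with $|i-j|_G\ge c\Lambda$ need attention. Choose a coordinate in which the distance $s$ between $i$ and $j$ is largest. There is $t\in\hat G$ in this coordinate direction with $1/4\le|t|s\le1/2$. On a torus, take $|t|=\lfloor M/(2s)\rfloor/M$. Then $\zeta=e^{2\pi\mathrm it\cdot(i-j)}$ satisfies $|\zeta-1|\ge\sqrt2$.

Let $\mathcal DY=U_tYU_t^*-Y$. If $Y=1_iY1_j$, then $\|U_tYU_t^*-\zeta Y\|\le c|t|\|Y\|$, and hence $\|\mathcal DY\|\ge\|Y\|$. The map $\mathcal D$ commutes with taking blocks, so
$$\|1_iT(0)1_j\|\le\|\mathcal D^NT(0)\|\le c\Lambda^N|t|^N.$$
The last inequality holds because $\mathcal D^NT(0)$ is an $N$th finite difference of $T(\cdot)$ with step $t$. This proves (i).

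For (ii), replace $j$ by $x$ and $\mathcal D$ by multiplication by $e^{2\pi\mathrm it\cdot(z-x)}-1$. ∎

*Step 1: feature vectors.* Choose a smooth positive $\psi$ with $\psi^2=\varphi$ on $\{|\xi|\ge1\}$. By (H2), we may take $\Lambda$ to bound the derivatives of $\log\psi$ of orders $1,\dots,N+1$.

Write $[m]$ for the Fourier multiplier with symbol $m$. Let $v(x)\in L^2(G)$ have Fourier transform $\psi(\xi)e^{-2\pi\mathrm i\xi\cdot x}$. Then $\|v(x)\|\le c$. With the inner product linear in its second argument,
$$C(x,y)=\langle v(x),\Phi v(y)\rangle,\quad\Phi=[\varphi/\psi^2],\qquad\int_Wv(z)v(z)^*\,dz=[\psi]1_W[\psi].$$
Put $T_W=\Phi^{-1}-[\psi]1_W[\psi]$. We have
$$(1-\sup\varphi)\Phi^{-1}\le T_W\le\Phi^{-1},$$
so $T_W$ is bounded above and below by positive constants. Summing the series for $\tilde C_W$ gives $\tilde C_W(x,y)=\langle v(x),T_W^{-1}v(y)\rangle$.

Let $P$ be the orthogonal projection onto $V=\operatorname{span}\{v(z):z\in\omega\}$, and let $Q=I-P$. The block inversion formula gives
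$$k_W^\omega(x,y)=\langle v(x),Bv(y)\rangle,\qquad B=Q(QT_WQ+P)^{-1}Q.\tag{A.2}$$
In particular,
$$c^{-1}\|Qv(x)\|^2\le\lambda_W(x;\omega)\le c\|Qv(x)\|^2\le c.\tag{A.3}$$

*Step 2: the projection is local.* Let $m_t=[\psi(\cdot-t)/\psi]$. This is tame, and $\|m_t-I\|\le1/4$ for $|t|\le1/(c\Lambda)$. For $t\in\hat G$,
$$U_tv(z)=e^{2\pi\mathrm it\cdot z}\,m_tv(z).\tag{A.4}$$
The scalar factors do not affect the span, so $U_tV=m_tV$ for every $\omega$. The orthogonal projection onto $m_tV$ is
$$P(t)=m_tP(Pm_t^2P+Q)^{-1}Pm_t.$$
It is tame uniformly in $\omega$, since the inverted operator is at least $9/16$. Lemma A.2 gives $\|P\|_\beta\le c\Lambda^N$.

*Step 3: the normalized residuals are local.* Let $r_x=Qv(x)/\|Qv(x)\|$. For $t\in\hat G$, equation (A.4) and the inclusion $m_tPv(x)\in m_tV$ give
$$e^{-2\pi\mathrm it\cdot x}U_tr_x=(I-P(t))\,m_tr_x.$$
The right side is tame, however small $\|Qv(x)\|$ is. Hence $\|1_ir_x\|\le c\Lambda^Nw(i-x)$.

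*Step 4: conclusion.* Let $\chi$ be smooth, compactly supported and equal to one on the unit ball. Then
$$\varphi/\psi^2-1=(\chi/\psi^2)\varphi-\chi.$$
By (H3), the inverse Fourier transform of this function is $O((1+|x|)^{-\beta})$. Its periodization is $O(w)$. Thus $\|\Phi\|_\beta\le c$, and Lemma A.1 gives $\|\Phi^{-1}\|_\beta\le c$.

Lemma A.2, applied to $[\psi]m_t$, gives $\|[\psi]\|_\beta\le c\Lambda^N$. It follows that $\|QT_WQ+P\|_\beta\le c\Lambda^{4N}$, and Lemma A.1 bounds $\|B\|_\beta$. Combining (A.1)–(A.3) with Step 3,
$$|R_W^\omega(x,y)|\le c\,|\langle r_x,Br_y\rangle|\le\exp(c\log^p\Lambda)\,w(x-y).\tag{A.5}$$
This proves the theorem. ∎

For later use, (A.2) and the resolvent identity give
$$\lambda_{W'}(x;\omega)-\lambda_W(x;\omega)=\int(1_{W'}-1_W)(z)\,k_{W'}^\omega(x,z)\,k_W^\omega(z,x)\,dz.\tag{A.6}$$

## B Comparison inequalities and proof of Corollary 3.2

Write $D_uF(\omega)=F(\omega\cup u)-F(\omega)$. The next lemma is an instance of the Bochner method of Boudou et al. (2006) and Kondratiev, Kuna and Ohlerich (2013).

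**Lemma B.1.** *Let $Y$ be a point process on a bounded Borel set $W$ with density proportional to $\det[k](\omega)$, where $k$ is real, bounded and strictly positive definite. Let $\lambda$ be its conditional intensity. For square-integrable $F$,*
$$\operatorname{Var}F(Y)\le\int_W\mathrm E\bigl[\lambda(u;Y)(D_uF(Y))^2\bigr]\,du.$$

*Proof.* It suffices to treat $Y$ conditioned to have at most $m$ points, and then let $m\to\infty$. Under this conditioning, $\lambda(u;\omega)=0$ when $\omega$ has $m$ points. Define
$$\mathcal AF(\omega)=\sum_{x\in\omega}D_xF(\omega\setminus x)-\int_W\lambda(u;\omega)D_uF(\omega)\,du.$$
By the Georgii–Nguyen–Zessin formula,
$$\mathrm E[F'\mathcal AF]=\int_W\mathrm E[\lambda(u;Y)\,D_uF\,D_uF']\,du.$$
Thus $\mathcal A$ is bounded, self-adjoint and non-negative, and its null space consists of the constants.

Let $\mathcal A^u$ be the corresponding operator for the law of $Y$ reweighted by $\lambda(u;\cdot)$. That law has conditional intensity $\lambda(y;\omega\cup u)$. Direct calculation gives
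$$D_u\mathcal AF=D_uF+\mathcal A^uD_uF+\int_W\bigl(\lambda(y;\omega)-\lambda(y;\omega\cup u)\bigr)D_yF\,dy.$$
Multiply by $\lambda(u;\omega)D_uF$, integrate in $u$ and take expectations. The left side becomes $\mathrm E(\mathcal AF)^2$. The first term on the right becomes $\mathrm E[F\mathcal AF]$, and the second is non-negative.

The third term is a quadratic form in $u\mapsto D_uF$. Its kernel is $k^\omega(u,y)^2$ if $\omega$ has fewer than $m-1$ points, and $\lambda(u;\omega)\lambda(y;\omega)$ if it has $m-1$ points. Both kernels are non-negative definite. Hence $\mathcal A^2\ge\mathcal A$, so $\mathcal A$ has no spectrum in $(0,1)$, which is the claim. ∎

**Lemma B.2.** *(i) If $Y$ and $Y'$ are as in Lemma B.1, with conditional intensities $\lambda$ and $\lambda'$, then*
$$d_{\rm TV}(Y,Y')^2\le\int_W\mathrm E\Bigl(\sqrt{\lambda(u;Y)}-\sqrt{\lambda'(u;Y)}\Bigr)^2du.$$

*(ii) In the setting of Theorem 3.1, let $Y$ be the DPP restricted to $W$, and let $A\subset W$ be compact. If $|R_W^\omega|\le\bar R$ for all finite $\omega\subset W$, then for almost every $u\in A$,*
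$$\mathrm E\Bigl(\sqrt{\lambda_W(u;Y)}-\sqrt{\lambda_A(u;Y\cap A)}\Bigr)^2\le c\int_{W\setminus A}\bar R(u,y)^4\,dy.$$

*Proof.* (i) Let $F\ge0$ be the square root of the density of $Y$ with respect to $Y'$. By Cauchy–Schwarz,
$$d_{\rm TV}(Y,Y')^2=\tfrac14\bigl(\mathrm E|F(Y')^2-1|\bigr)^2\le\operatorname{Var}F(Y').$$
Apply Lemma B.1 to $Y'$ and use $\lambda'(D_uF)^2=F^2(\sqrt\lambda-\sqrt{\lambda'})^2$.

(ii) Condition on $Y\cap A$, and let $F=\lambda_W(u;Y)$. Integrating the density over configurations in $W\setminus A$ shows that the conditional mean of $F$ is $\mu=\lambda_A(u;Y\cap A)$. The conditional law of $Y\setminus A$ is as in Lemma B.1, with kernel $k_W^{Y\cap A}$.

By (2.2), $|D_yF|\le F\bar R(u,y)^2$. So the conditional variance $\sigma^2$ of $F$ satisfies
$$\sigma^2\le\eta(\sigma^2+\mu^2),\qquad\eta=c\int_{W\setminus A}\bar R(u,y)^4\,dy.$$
If $\eta\le1/2$, the conditional mean of $(\sqrt F-\sqrt\mu)^2$ is at most $\sigma^2/\mu\le2\eta\mu\le c\eta$. If $\eta>1/2$, the bound follows from $F,\mu\le c$. ∎

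*Proof of Corollary 3.2.* Take $W=A\cup B$ and $Y=X\cap W$, and let $Y'$ have the product law. Its conditional intensity is $\lambda_A(u;\omega\cap A)$ on $A$ and $\lambda_B(u;\omega\cap B)$ on $B$. Apply both parts of Lemma B.2 and Theorem 3.1. ∎

## C Proof of Proposition 4.1

Let $M'$ be an integer multiple of $M$. In this appendix, primed quantities refer to the torus of side $M'$ and unprimed ones to the torus of side $M$. The weight $w$ is taken on the larger torus.

By (2.1), $C_{M'}\to C_0$ locally uniformly as $M'\to\infty$. The densities on $S$ then converge in $L^1$, by Hadamard's inequality and dominated convergence. It therefore suffices to bound $d_{\rm TV}(X^M\cap S,X^{M'}\cap S)$ uniformly in $M'$.

Divide $S$ into $4^d$ equal cubes. For $u\in S$, let $A$ be the union of the closed cube containing $u$ and its neighbours in $S$. Points of $S\setminus A$ are at distance at least $L/4$ from $u$. Points of $A$ differ from $u$ by at most $L/2$ in each coordinate.

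We claim that, for $\omega\subset S$ with $n$ points and $u\notin\omega$,
$$\Bigl|\sqrt{\lambda_A(u;\omega\cap A)}-\sqrt{\lambda'_S(u;\omega)}\Bigr|\le cL^{-\beta}+c(n+L^d)L^{-2\beta}.\tag{C.1}$$

*Step 1: the method of images.* Let $\Gamma=M\mathbb Z^d/M'\mathbb Z^d$ and $\omega_A=\omega\cap A$. For a kernel $a$ invariant under simultaneous translation by $\Gamma$, put $a^\flat(x,y)=\sum_{\gamma\in\Gamma}a(x,y+\gamma)$.

This operation sends $C_{M'}$ to $C_M$. It turns composition over $A+\Gamma$ into composition over $A$. It also turns products and inverses of matrices indexed by $\omega_A+\Gamma$ into those indexed by $\omega_A$. Consequently,
$$\lambda_A(u;\omega_A)=\sum_{\gamma\in\Gamma}k'^{\,\omega_A+\Gamma}_{A+\Gamma}(u,u+\gamma)=\lambda'_{A+\Gamma}(u;\omega_A+\Gamma)\bigl(1+O(M^{-\beta})\bigr).$$
The second equality uses Theorem 3.1 and the fact that the diagonal values at $u$ and $u+\gamma$ agree.

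*Step 2: distant changes.* By (2.2) and Theorem 3.1, adding or removing a point $y$ changes $\sqrt{\lambda'}$ at $u$ by at most $c\,w(u-y)^2$. By (A.6), changing the window from $W$ to $W'$ changes it by at most $c\int_{W\triangle W'}w(u-z)^2\,dz$.

Pass from $(A+\Gamma,\omega_A+\Gamma)$ to $(S,\omega)$ by such changes. They all take place in $S\setminus A$ or in a set $A+\gamma$ with $\gamma\ne0$. For $y\in S\setminus A$ we have $w(u-y)^2\le cL^{-2\beta}$. For $y\in A$ we have
$$\sum_{\gamma\ne0}w(u-y-\gamma)^2\le cL^{-2\beta}.$$
Together with Step 1, this proves (C.1).

*Step 3: conclusion.* The number of points of $Y=X^M\cap S$ has second moment at most $cL^{2d}$. Since $\beta>d$, the right side of (C.1) has mean square at most $cL^{-2\beta}$ when $\omega=Y$. Lemma B.2(ii) now gives, for almost every $u$,
$$\mathrm E\Bigl(\sqrt{\lambda_S(u;Y)}-\sqrt{\lambda'_S(u;Y)}\Bigr)^2\le c\int_{S\setminus A}\bar R(u,y)^4\,dy+cL^{-2\beta}.$$
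Integrating over $u$ and applying Lemma B.2(i) proves (4.1).

Finally, let $G$ be the torus of side $M$. For $x,y\in S$, either $|x-y|_G=|x-y|$ or $|x-y|_G\ge h+\operatorname{dist}(x,\partial S)$. Integrating first in $y$, we obtain for $s>d+1$
$$\iint_{x,y\in S,\ |x-y|\ge L/4}(1+|x-y|_G)^{-s}\,dx\,dy\le cL^{2d-s}+cL^{d-1}(1+h)^{d+1-s}.\tag{C.2}$$
Theorem 3.1 and (C.2) with $s=4\beta$ give (4.2). ∎

The constants in this proof depend polynomially on the constant in Theorem 3.1.

## D Proof of Proposition 4.2

Suppose that a statistic has variances $\sigma^2$ and $\sigma'^2$ under two laws, and that its means differ by $a$. Centre it at the midpoint of the means and apply Cauchy–Schwarz to its integral against the difference of the laws. This gives
$$d_{\rm TV}\ge\frac{a^2}{a^2+2\sigma^2+2\sigma'^2}.\tag{D.1}$$

Place $m=\lfloor L/r\rfloor^{d-1}$ disjoint cubes $A_i\subset S$ of side $r$ at distance $r$ from the face $x_1=-L/2$. Let $B_i$ be their reflections in $\{x_1=0\}$. With $n(\cdot)$ denoting counts, consider
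$$Z=\sum_{i=1}^m\bigl(n(A_i)-\rho r^d\bigr)\bigl(n(B_i)-\rho r^d\bigr).$$

For $x\in A_i$ and $y\in B_i$, we have $|C_0(x-y)|\le cL^{-\beta}$. By (2.1),
$$|C_M(x-y)|\ge|C_0(x-y+Me_1)|-cL^{-\beta}\ge\kappa-cL^{-\beta}.$$
Also $|C_M(0)-\rho|\le cL^{-\beta}$. For a DPP with real kernel $C$, the covariance of $n(A_i)$ and $n(B_i)$ is $-\int_{A_i}\int_{B_i}C^2$. So when $\kappa L^\beta$ is large, the two means of $Z$ differ by at least $mr^{2d}\kappa^2/2$.

The factorial cumulant densities of a DPP are signed sums of cyclic products of its kernel (see Biscio and Lavancier, 2016). Both kernels satisfy $|C|\le c$ and $\sup_x\int_S|C(x,y)|\,dy\le c$. Hence, for $j\le4$, the $j$th cumulant measure has total variation at most $c|A|$ on $A\times S^{j-1}$.

If the counts are exactly centred, the covariance of two terms of $Z$ is one fourth cumulant plus two products of covariances. Summing over both indices gives $\operatorname{Var}Z\le cmr^{2d}$. Under $X^M$ the centring is off by $O(r^dL^{-\beta})=O(1)$. This adds a linear statistic of variance $O(mr^d)$, so the bound persists. The proposition follows from (D.1). ∎

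**Remark D.1.** Take the Cauchy model and two facing slabs of side $L$ and thickness $r$ at distance $r$, with $1\le r\le L$. The same statistic compares their joint law with the product law. It gives the lower bound $J/(J+c)$ with $J=L^{d-1}r^{d+1-4\beta}$, which is the order of the integral in Corollary 3.2. For such slabs, the dependence vanishes if and only if that integral does.

## E Proof of Theorem 4.3

We use the following theorem (Goldman, 2010; Lyons, 2014, Theorem 3.8). If $0\le\mathcal K\le\mathcal K'\le I$ are trace class operators on $L^2(S)$, their DPPs can be coupled so that the first is contained in the second. Consequently,
$$d_{\rm TV}\le\operatorname{tr}(\mathcal K'-\mathcal K).\tag{E.1}$$

**Lower bounds.** In (a) and (d), apply Proposition 4.2 with $r=1$. The assumptions give $\kappa\ge L^{-(1-\delta')(d-1)/4}$ for some $\delta'>0$ and all large $L$. Thus $\kappa L^\beta\to\infty$ and $J\to\infty$.

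In (b) and (c), suppose that $h=O(h_*)$ along a subsequence. Take $r=\max(h,r_0)$ with $r_0$ a large constant. Then $r=o(L)$, $\kappa\ge r^{-\beta}/c$, and
$$J\ge c^{-1}(h_*/r)^{4\beta-d-1}.$$
So $\Delta$ stays away from zero along this subsequence, and $\Delta\to1$ if $h/h_*\to0$.

**Upper bound in (b).** This follows from (4.2).

**Upper bound in (c).** Replace $\varphi$ by
$$\varphi_L(\xi)=\varphi(\xi)+L^{-2d}\exp\bigl(-\sqrt{1+|\xi|^2}\bigr).$$
By (E.1), both laws on $S$ change by $O(L^{-d})$. For large $L$, $\varphi_L$ satisfies (H1) and (H3) uniformly. It is also uniformly smooth and bounded below on compact sets avoiding the origin.

Write $\varphi_L=e^a+e^b$, so that $\log\varphi_L=b+F(a-b)$ with $F(s)=\log(1+e^s)$. Each derivative of $F$ of positive order is $O(\min(1,e^s))$. On $\{|\xi|\ge1\}$, the derivatives of $a-b$ grow at most polynomially. Moreover $e^{a-b}\le cL^{2d}e^{-|\xi|}$, since $\nu>1$.

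Thus (H2) holds, and in Appendix A we may take $\Lambda=(\log L)^c$. By (A.5), Theorem 3.1 holds with constant $L^{o(1)}$, and hence so does (4.2). This proves the claim for $\nu\notin2\mathbb N$. For even $\nu$, take $\beta$ large.

**The kernel error in (a) and (d).** Let $h\ge2$ and $e_M=C_M-C_0$. Choose a smooth even cutoff $\chi$ that equals one on $[-L,L]^d$, is supported in $[-L-1,L+1]^d$, and has derivatives bounded uniformly in $L$. The translates of its support by $Mn$, $n\ne0$, have bounded overlap and lie in $\{|x|\ge h-1\}$.

Fix a small $\eta>0$, and put
$$\varepsilon=e^{-(1-\eta)h/\alpha}\ \text{ in (a)},\qquad\varepsilon=e^{-(1-\eta)h^2/\alpha^2}\ \text{ in (d)}.$$
By (2.1) and the decay of $C_0$ and its derivatives, each derivative of $\chi e_M$ has $L^1$ norm $O(\varepsilon)$. Hence, for every fixed $s$,
$$|\widehat{\chi e_M}(\xi)|\le c\,\varepsilon(1+|\xi|)^{-s}.\tag{E.2}$$
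Let $\mathcal K_0$ and $\mathcal K_M$ be the operators on $L^2(S)$ with kernels $C_0$ and $C_M$. Their difference has kernel $(\chi e_M)(x-y)$.

**Upper bound in (d).** By (E.2), both operators are bounded above by the one with spectral density $\varphi+c\varepsilon(1+|\xi|)^{-d-1}$. This density is below one for large $L$. Two applications of (E.1) give $\Delta\le cL^d\varepsilon$, which tends to zero if $\eta$ is small.

**Upper bound in (a).** Taking $s=d+2\nu$ in (E.2) gives
$$(1-c\varepsilon)\mathcal K_0\le\mathcal K_M\le(1+c\varepsilon)\mathcal K_0.$$
The map $t\mapsto t/(1-t)$ is operator monotone on $[0,1)$, and $\|\mathcal K_0\|\le\sup\varphi<1$. So the same comparison, with another constant, holds for the two kernels $\tilde C_S$. By continuity it holds for their finite matrices, and by monotonicity for their Schur complements.

The partial correlations $R_S^\omega(x,y)$ on the torus and on $\mathbb R^d$ therefore differ by at most $c\varepsilon$. Apply Theorem 3.1 on both spaces with $\beta=d/\eta$. On the torus $G$, for $|x-y|\ge L/4$, we get
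$$|R_S^\omega(x,y)|\le c\min\{\varepsilon+L^{-\beta},(1+|x-y|_G)^{-\beta}\}\le c(\varepsilon+L^{-\beta})^{1-\eta}(1+|x-y|_G)^{-d}.$$
Now (4.1) and (C.2) with $s=4d$ give
$$\Delta^2\le cL^{d-1}e^{-4(1-\eta)^2h/\alpha}+o(1).$$
This tends to zero when $h\ge(1+\delta)h_*$ and $(1-\eta)^2(1+\delta)>1$. ∎

## F Proof of Theorem 4.4

Let $B_\tau$ be the ball, with radius $\tau$. Let $b$ be the $(d-1)$-dimensional volume of its central section, with $b=1$ if $d=1$. Fix a non-zero smooth $f\ge0$ with compact support in $(-1/2,1/2)^d$. Let $Z$ and $Z'$ be the sums of $f_L(x)=f(x/L)$ over $X\cap S$ and $X^M\cap S$.

Both processes have projection kernels on their full spaces. For a projection $\mathcal K$, the variance of the sum is the squared Hilbert–Schmidt norm $\|(I-\mathcal K)f_L\mathcal K\|_2^2$.

**Variances.** Suppose that $M/L\to a\in[1,\infty)$, and put $H(\xi)=|\xi|\,|\hat f(\xi)|^2$. By dominated convergence,
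$$\operatorname{Var}Z=L^d\int|\hat f(\xi)|^2\,|B_\tau\setminus(B_\tau+\xi/L)|\,d\xi\sim bL^{d-1}\int H.$$

On the torus, let $N_M(m)$ be the number of $k\in\mathbb Z^d\cap B_{\tau M}$ with $k+m\notin B_{\tau M}$. Then
$$\operatorname{Var}Z'=(L/M)^{2d}\sum_{m\in\mathbb Z^d}|\hat f(Lm/M)|^2N_M(m).$$

For $m\ne0$, convexity shows that $N_M(m)$ is the number of cosets of $\mathbb Zm$ that meet the ball. These cosets are represented by the lattice points of the slab $\{0\le x\cdot m<|m|^2\}$, which form a periodic set with $|m|$ points per unit area. A coset meets the ball if its line is within distance $\tau M-|m|$ of the origin, and misses it if that distance exceeds $\tau M$. Hence $N_M(m)\sim b|m|M^{d-1}$.

Subadditivity in $m$ gives the uniform bound $N_M(m)\le c|m|M^{d-1}$. Dominated convergence and Poisson summation now yield
$$\operatorname{Var}Z'\sim bL^{d-1}a^{-d}\sum_mH(m/a)=bL^{d-1}\Bigl(\int H+\sum_{n\ne0}\check H(an)\Bigr),$$
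where $\check H$ is the inverse Fourier transform.

Off the origin, the Fourier transform of $|\xi|$ is $-c_d|x|^{-d-1}$ with $c_d>0$. So for $n\ne0$,
$$\check H(an)=-c_d\iint\frac{f(x)f(y)}{|an+x-y|^{d+1}}\,dx\,dy<0.$$
Both variances are therefore of order $L^{d-1}$, and
$$\lim\operatorname{Var}Z'/\operatorname{Var}Z<1.\tag{F.1}$$

**Proof of (a).** The fourth cumulant of either sum is a fixed linear combination of traces
$$\operatorname{tr}(\mathcal Kf_L^{j_1}\mathcal K\cdots f_L^{j_l}\mathcal K),\qquad j_1+\dots+j_l=4,$$
whose coefficients sum to zero (Soshnikov, 2002). We have
$$\|(I-\mathcal K)f_L^j\mathcal K\|_2\le c\|f_L\mathcal K-\mathcal Kf_L\|_2,$$
and the square of the last norm is twice the variance. So removing an interior factor $\mathcal K$ changes one of these traces by at most a constant times the variance. The fourth cumulants are thus $O(L^{d-1})$, and the fourth central moments are $O(L^{2d-2})$.

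Suppose that $\Delta\to0$ along a subsequence, on which we may assume $M/L\to a$. Take independent copies $Z_1,Z_2$ of $Z$ and $Z_1',Z_2'$ of $Z'$. The variables
$$(Z_1-Z_2)^2/L^{d-1}\quad\text{and}\quad(Z_1'-Z_2')^2/L^{d-1}$$
have bounded second moments, and their total variation distance is at most $2\Delta$. Their means therefore differ by $o(1)$, which contradicts (F.1).

**Proof of (b).** Let $d=2$ and $M=aL$. Then
$$\mathrm EZ'-\mathrm EZ=a^{-2}\bigl(\#(\mathbb Z^2\cap B_{\tau M})-\pi\tau^2M^2\bigr)\int f.$$
By Hardy (1917), the lattice point error $\#(\mathbb Z^2\cap B_R)-\pi R^2$ is not $O(R^{1/2})$ as $R\to\infty$. Both variances are $O(L)$, so (D.1) gives $\limsup\Delta=1$.

**Proof of (c).** We compare with a model of finite range, as in Osada (2021). Let $\zeta\ge0$ be an even Schwartz function with integral one whose Fourier transform is supported in the ball of radius $1/2$. Put $\varphi_1=\varphi*M^d\zeta(M\,\cdot)$, which takes values in $[0,1]$.

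The kernel of $\varphi_1$ vanishes for $|x|\ge M/2$. Since $h\ge M/2$, its stationary and periodic DPPs have the same law on $S$. Furthermore,
$$|\varphi-\varphi_1|(\xi)\le c\bigl(1+M\bigl||\xi|-\tau\bigr|\bigr)^{-d-1}.$$
Both the integral of the right side and its Riemann sum over $\mathbb Z^d/M$ are $O(1/M)$. Compare $\varphi$ and $\varphi_1$ with $\min(\varphi,\varphi_1)$ by (E.1), on $\mathbb R^d$ and on the torus. This gives $\Delta\le cL^d/M$. ∎
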